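# What Pairwise Distances Reveal in Byzantine-Resistant Secure Aggregation: A $\sqrt{NT}$ Law for Gaussian Updates with Power-Law Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resistant secure aggregation schemes such as BREA and ByzSecAgg give the server the exact pairwise distances between the local updates. We determine how much privacy this costs in one round. Suppose that $N$ users hold i.i.d. updates of dimension $L\ge N^2$, whose covariance eigenvalues decay like $j^{-a}$ and satisfy a standard spacing condition.

For Gaussian updates of known law, $1<a<3$, and $2\le T\le N/2$ colluding users who choose their own inputs, the least relative mean-square error in reconstructing the honest updates is $\Theta((NT)^{-(a-1)/2})$. The distances thus expose about $\sqrt{NT}$ principal components of each update, and privacy gets worse as honest users are added.

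For $1<a<2$, an efficient attack attains the same rate, up to a factor $\log^3N$, for every distribution with bounded kurtosis. It needs $N$ auxiliary samples and no other knowledge of the law. If $T\ge C\log N$, the colluders may submit their true updates. If the principal components are skewed and sixth moments are bounded, no colluder is needed, and the bound holds with $T$ replaced by $1$.

In contrast, for the same Gaussian updates the error stays bounded away from zero if only the selected users and their aggregate are revealed.

## I. Introduction

In federated learning, a server trains a model from updates that users compute on private data. An individual update can disclose the data behind it [1], so secure aggregation is used to reveal only the sum [2]. The protection comes from the crowd: under suitable assumptions, the leakage about one user decreases as the number of users grows [3].

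A sum offers no defense against poisoned updates. Robust rules such as multi-Krum [4] discard outliers by examining pairwise distances. BREA [5] computes these distances from secret shares and opens them to the server. ByzSecAgg, due to Jahani-Nezhad, Maddah-Ali and Caire [6], greatly reduces the communication and masks everything else that the distance computation would disclose. Its privacy requirement permits the server to learn the aggregate and the distances. Distances are also opened in [7] and [8].

This concession looks small. There are fewer than $N^2$ distances and $NL$ unknown coordinates, with $L\gg N$. The distances are invariant under rotations. Moreover, $T$ users who collude with the server supply landmarks in only about $T$ of the $L$ dimensions.

Existing attacks on secure aggregation exploit other features, such as participation patterns over many rounds [9], inconsistent models sent by the server [10], or decentralized topologies [11]. The closest work to ours concerns distance-preserving transformations in data mining [12]–[14]. It recovers records either from known records or by matching principal axes with those of an auxiliary sample. We use both ideas. Our contribution is a finite-sample analysis that holds for $L\gg N$, a way of combining the two ideas that exposes $\sqrt{NT}$ directions, and a converse showing that this order is optimal for Gaussian updates.

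We assume i.i.d. honest updates, as does the convergence analysis in [6]. Our explicit rates are for covariance spectra with regularly spaced, power-law eigenvalues (Definition 2). Power-law decay has been observed for stochastic gradients of neural networks [15]. The results are as follows.

- **The exact order of the leakage.** For Gaussian updates, $1<a<3$ and $2\le T\le N/2$ chosen-input colluders, the optimal relative error is $\Theta((NT)^{-(a-1)/2})$ (Theorem 1). This is the error left by revealing the leading $\sqrt{NT}$ principal components of every update.
- **An attack for general distributions.** We give a dimension-free error bound for arbitrary spectra, assuming bounded kurtosis and $N$ auxiliary samples (Theorem 2). It covers colluders who behave honestly. Under skewness and sixth-moment conditions, it also covers a server with no colluders.
- **The cause of the loss.** For Gaussian updates with a regular spectrum, the output of any selection rule, together with the aggregate, leaves a constant error (Theorem 4). The loss therefore comes from opening the distances, and outlier removal does not force it.

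These results do not contradict the security statements of [5] and [6]. They show that, under our assumptions, the information those statements permit is enough to reconstruct the updates.

**Table I.** Relative reconstruction error after one round, for $a$-regular spectra and $T\le N/2$. The last two rows use $N$ auxiliary samples.

| Server's view | Updates | Colluders | Error |
|---|---|---|---|
| Sum | Gaussian | any | $1-\frac1{N-T}$ |
| Selected set and its sum | Gaussian | any | $\Theta(1)$ |
| Distances and aggregate | Gaussian, $1<a<3$ | $T\ge2$, chosen inputs | $\Theta((NT)^{-\frac{a-1}2})$ |
| Distances | bounded kurtosis, $1<a<2$ | $T\ge2$ with chosen inputs, or $T\ge C\log N$ honest | $O((NT)^{-\frac{a-1}2}\log^3N)$ |
| Distances | skewed, bounded sixth moments, $1<a<2$ | none | $O(N^{-\frac{a-1}2}\log^3N)$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a covariance matrix $\Sigma$, let $\|B\|_\Sigma=\|B\Sigma^{1/2}\|_F$ for matrices and $\|v\|_\Sigma^2=v^\top\Sigma v$ for vectors. Positive constants $c,C$ may change from line to line. They depend only on the parameters $a,C_0,\kappa$ defined below, and never on $N,T,L$.

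## II. Problem Formulation

We consider one round with one server and $N$ users, of whom $T\le N/2$ collude with the server. The other users form the honest set $\mathcal H$. Their updates $w_i\in\mathbb R^L$ are i.i.d. with law $\mathsf P$, mean $\mu$ and covariance $\Sigma\ne0$. This includes heterogeneous users drawn independently from a population.

Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_j$, and put $\lambda_{L+1}=0$. We study executions with no dropouts and no malformed messages, since a private scheme must be private in these executions too.

### A. Threat Model

The server's view $V$ consists of:

- all distances $\|w_i-w_j\|$;
- an aggregate $\sum_i\pi_iw_i$, whose weights are a function of the distances, as in multi-Krum;
- the colluders' updates;
- side information.

The colluders' updates and the side information are jointly independent of the honest updates. *Chosen-input* colluders may submit any real vectors subject to this condition. *Honest* colluders submit independent samples from $\mathsf P$.

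The side information is either the law $\mathsf P$ or an *auxiliary sample* of $N$ independent draws from it. When all users sample from a common data distribution, a party holding $N$ fresh mini-batches can compute such a sample.

The schemes in [5] and [6] reveal exact distances between quantized updates. Our attacks with honest colluders or no colluders apply to them directly, with $\mathsf P$ the law after quantization. The Gaussian and chosen-input results are stated in the real-valued model.

### B. Update Model

**Definition 1 (Kurtosis and skewness).** The law $\mathsf P$ has *kurtosis at most $\kappa$* if
$$\mathbb E\langle w-\mu,v\rangle^4\le\kappa\|v\|_\Sigma^4\quad\text{for all }v.$$
It is *skewed up to $k$* if, in addition,
$$\mathbb E\langle w-\mu,v\rangle^6\le\kappa\|v\|_\Sigma^6\ \text{ for all }v,\qquad |\mathbb E\langle w-\mu,e_j\rangle^3|\ge\lambda_j^{3/2}/\kappa\ \text{ for }j\le k.$$

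**Definition 2 (Regular spectrum).** For $a>1$, the covariance is *$a$-regular* if $L\ge N^2$ and
$$C_0^{-1}j^{-a}\le\frac{\lambda_j}{\lambda_1}\le C_0j^{-a}\quad(j\le L),\qquad \frac{\lambda_j-\lambda_{j+1}}{\lambda_1}\ge C_0^{-1}j^{-a-1}\quad(j\le2N).$$

The spacing condition is standard in functional principal component analysis [16]. Some condition of this kind is needed, since Theorem 3 shows that large clusters of eigenvalues can remain hidden.

### C. The Goals

**Definition 3 (Reconstruction error).** For estimates $\hat w_i$ computed from $V$, let
$$\mathcal E=\frac1{|\mathcal H|\operatorname{tr}\Sigma}\sum_{i\in\mathcal H}\mathbb E\|\hat w_i-w_i\|^2 .$$
Let $\mathcal E^*$ be its infimum over all estimators and chosen-input strategies when $\mathsf P$ is known.

Guessing $\mu$ gives $\mathcal E=1$. For Gaussian updates, the plain sum reduces the optimum only to $1-1/(N-T)$. Our goal is to find how far the distances reduce it.

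## III. Preliminaries

### A. Inner Products from Distances

For any four points,
$$2\langle p-p',r-r'\rangle=\|p-r'\|^2+\|p'-r\|^2-\|p-r\|^2-\|p'-r'\|^2. \tag{1}$$
Hence the server knows the inner product of any two known linear combinations of differences of updates.

### B. Perturbation of Spectral Projectors

When $\lambda_m>\lambda_{m+1}$, define
$$\tau_m=\frac{\lambda_m+\lambda_{m+1}}2,\qquad \rho_m=\sum_j\frac{\lambda_j}{|\lambda_j-\tau_m|},\qquad \Lambda_m=2+\log_2\frac{\lambda_1}{\lambda_m-\lambda_{m+1}} .$$
Quantities like $\rho_m$ appear in the relative perturbation bounds of [17] and [18]. We need a bound that remains informative when $\rho_m^2$ is much larger than the sample size.

**Lemma 1.** *Let $S$ be positive semidefinite. Let $P$ and $\hat P$ project onto the $m$ leading eigenvectors of $\Sigma$ and $S$, where eigenvectors of $S$ with eigenvalue zero may be omitted. Put $M=|\Sigma-\tau_m|^{-1/2}(S-\Sigma)|\Sigma-\tau_m|^{-1/2}$. Then*
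$$\|\hat P-P\|_F^2\le400\,\Lambda_m\|M\|_F^2 .$$

*Proof.* Write $\tau=\tau_m$. Fix $y>0$ and put $\zeta=\tau+\mathrm iy$, $A=|\Sigma-\zeta|$ and $M_y=A^{-1/2}(S-\Sigma)A^{-1/2}$. Comparing entries in the basis $(e_j)$ gives $\|M_y\|_F\le\|M\|_F$.

Split $M_y=M'+M''$ spectrally, where $M'$ contains the eigenvalues of modulus at most $1/2$. Then $\operatorname{rank}M''\le4\|M''\|_F^2$. Let $S'=\Sigma+A^{1/2}M'A^{1/2}$. The matrix $J=(\Sigma-\zeta)A^{-1}$ is unitary, and
$$(S'-\zeta)^{-1}-(\Sigma-\zeta)^{-1}=-A^{-1/2}(J+M')^{-1}M'J^{-1}A^{-1/2}$$
has Frobenius norm at most $2\|M'\|_F/y$. The difference $(S-\zeta)^{-1}-(S'-\zeta)^{-1}$ has rank at most $\operatorname{rank}M''$ and operator norm at most $2/y$. Therefore
$$y^2\|(S-\zeta)^{-1}-(\Sigma-\zeta)^{-1}\|_F^2\le(2\|M'\|_F+4\|M''\|_F)^2\le20\|M\|_F^2. \tag{2}$$

Let $(\hat\lambda_l,\hat e_l)$ be the eigenpairs of $S$. The left side of (2) equals
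$$\sum_{j,l}\langle e_j,\hat e_l\rangle^2\,\frac{y^2(\hat\lambda_l-\lambda_j)^2}{|\hat\lambda_l-\zeta|^2|\lambda_j-\zeta|^2}.$$
Call $(j,l)$ *crossing* if exactly one of $\lambda_j,\hat\lambda_l$ exceeds $\tau$. For a crossing pair with $y\le|\lambda_j-\tau|<2y$, the fraction above is at least $1/5$. At most $\Lambda_m$ dyadic values of $y$ cover all $j$. Thus the projector $Q$ onto the eigenvalues of $S$ above $\tau$ satisfies
$$\|Q-P\|_F^2=\sum_{\text{crossing}}\langle e_j,\hat e_l\rangle^2\le100\,\Lambda_m\|M\|_F^2 .$$

The ranges of $Q$ and $\hat P$ are nested, so $\|\hat P-Q\|_F^2\le|\operatorname{tr}Q-m|\le\|Q-P\|_F^2$. The triangle inequality completes the proof. ∎

### C. Probabilistic Tools

We use the following consequence of Oliveira's lower-tail inequality.

**Lemma 2 ([19]).** *Let $f_1,\dots,f_t$ be independent copies of $f\in\mathbb R^b$, where $\mathbb E\langle f,v\rangle^4\le\kappa(\mathbb E\langle f,v\rangle^2)^2$ for all $v$. There is $c=c(\kappa)>0$ such that, if $b\le ct$, then $\frac1t\sum_if_if_i^\top\succeq\frac12\mathbb Eff^\top$ with probability at least $1-2e^{-ct}$.*

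If $X$ has $n$ i.i.d. centered Gaussian rows with covariance $\Gamma$, then Chevet's inequality and Gaussian concentration [20] give
$$(\mathbb E\|X\|^4)^{1/2}\le C(n\|\Gamma\|+\operatorname{tr}\Gamma). \tag{3}$$

The next lemma is a standard Gaussian comparison in the style of [21].

**Lemma 3.** *If $O$ is a uniformly random $d\times d$ orthogonal matrix, then $\mathbb E\exp(\operatorname{tr}AO)\le\exp(3\|A\|_F^2/(2d))$.*

*Proof.* A standard Gaussian matrix factors as $Z=O|Z|$ with independent factors, and $\mathbb E|Z|=\sigma I$ for a scalar $\sigma$. We have $\mathbb E\operatorname{tr}|Z|^2=d^2$ and $\mathbb E\operatorname{tr}|Z|^4=d^2(2d+1)$, so Hölder's inequality gives $\sigma^2\ge d/3$. By Jensen's inequality,
$$\mathbb E\exp(\operatorname{tr}AO)\le\mathbb E\exp(\operatorname{tr}AZ/\sigma)=\exp\big(\|A\|_F^2/(2\sigma^2)\big).\qquad∎$$

## IV. The Proposed Attack

The attack uses the distances and the auxiliary sample. Let $N\ge16$ and $n=\lfloor N/16\rfloor$. We describe how to estimate one honest update $w$. The server repeats the computation for each honest user, using the same round of the protocol.

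**1) Forming the reference sets.** The server picks $n$ disjoint pairs of honest users other than the target. Let $X$ be the $n\times L$ matrix whose rows are the differences within the pairs, divided by $\sqrt2$. Put $\hat\Sigma=X^\top X/n$. This matrix is unknown to the server.

The same construction on $2n$ auxiliary samples gives a known matrix $\Sigma'$. Let $e'_1,e'_2,\dots$ be its orthonormal eigenvectors, in order of decreasing eigenvalue.

**2) Computing coordinates from distances.** By (1), the server knows $XX^\top/n$ and hence its ordered eigenpairs $(\hat\lambda_j,v_j)$. For $\hat\lambda_j>0$, the vector $\hat e_j=X^\top v_j/(n\hat\lambda_j)^{1/2}$ is a unit eigenvector of $\hat\Sigma$. Put $\hat e_j=0$ for all other $j$.

Although it does not know $\hat e_j$, the server can compute $\langle\hat e_j,d\rangle$ for every combination $d$ of differences of updates. This step is classical multidimensional scaling [22].

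**3) Partitioning the spectrum.** The server fixes cuts $0=m_0<m_1<\dots<m_{s_0}=k\le L$, with $s_0\ge1$. They define blocks $I_s=\{m_{s-1}+1,\dots,m_s\}$, each of size at most $b$. Let $\hat U_s$ and $U'_s$ have columns $\hat e_j$ and $e'_j$, respectively, for $j\in I_s$.

**4) Aligning the blocks.** The server finds a matrix $B_s$ that converts the coordinates $\hat U_s^\top d$ into an estimate of $U_s'^\top d$. There are three modes.

*(a) Chosen-input colluders.* One colluder submits a fresh sample $o\sim\mathsf P$. Draw independent uniform signs $\varepsilon_s$ and fix any $\gamma>0$. For $t\le b$, another colluder submits $o+\gamma q_t$, where
$$q_t=\sum_{s:\,|I_s|\ge t}\varepsilon_s\,e'_{m_{s-1}+t}.$$
Row $t$ of $B_s$ is $\varepsilon_sq_t^\top\hat U_s$, which Step 2 provides.

*(b) Honest colluders.* Let $o$ be one colluder's update. Pair the other colluders to obtain $t=\lfloor(T-1)/2\rfloor$ known differences $d_1,\dots,d_t$, each divided by $\sqrt2$. Choose
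$$B_s\in\arg\min_{\|B\|\le1}\sum_{i\le t}\|U_s'^\top d_i-B\hat U_s^\top d_i\|^2 .$$

*(c) No colluders.* Take $b=1$. From $n$ disjoint triples of unused honest users, form the vectors $d_i=2w_{i_1}-w_{i_2}-w_{i_3}$. Choose the sign of $\hat e_j$ so that $\sum_i\langle d_i,\hat e_j\rangle^3\ge0$. Orient $e'_j$ in the same way using unused auxiliary samples, and set $B_s=1$.

**5) Recovering the update.** Let $R=\sum_sU'_sB_s\hat U_s^\top$. In modes (a) and (b), output
$$\hat w=o+R(w-o).$$
In mode (c), output $\hat w=\bar u+R(w-\bar w)$. Here $\bar w$ and $\bar u$ are the means of $n$ further honest updates and $n$ further auxiliary samples. Both outputs are computable by Step 2.

**Remark 1.** The attack needs only matrix products, eigendecompositions and, in mode (b), convex least squares. In modes (b) and (c), the execution of the protocol is identical to an honest one. In mode (a), the colluders' inputs can be arbitrarily close to a genuine update.

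**Remark 2.** The following heuristic explains the scale $\sqrt{NT}$. Near index $j$, sampling noise mixes about $j^2/N$ neighboring eigenvectors, much as in the Rosenzweig–Porter model [23]. The colluders can undo an unknown rotation of about $T$ dimensions, and they can do so in every block at once. Recovery therefore continues until $j^2/N\approx T$.

## V. Analysis of the Proposed Attack

### A. Main Results

**Theorem 1 (Exact order).** *Let $\mathsf P$ be Gaussian with $a$-regular covariance, where $1<a<3$. For $N\ge C$ and $2\le T\le N/2$,*
$$c\,(NT)^{-(a-1)/2}\le\mathcal E^*\le C\,(NT)^{-(a-1)/2}.$$

**Theorem 2 (General distributions and spectra).** *Let $\mathsf P$ have kurtosis at most $\kappa$, and let the server hold an auxiliary sample. Suppose that $\lambda_{m_s}>\lambda_{m_s+1}$ for every $s\ge1$, and put*
$$\Psi=\frac1{\operatorname{tr}\Sigma}\Big(\sum_{j>k}\lambda_j+\frac1N\sum_{s=1}^{s_0}\lambda_{m_{s-1}+1}\,\Lambda_{m_s}\rho_{m_s}^2\Big).$$
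*With constants depending only on $\kappa$, the attack of Section IV achieves:*

- *in mode (a), $\mathcal E\le C\Psi$, provided that $b\le T-1$;*
- *in mode (b), $\mathcal E\le C\Psi+Ce^{-cT}$, provided that $b\le cT$;*
- *in mode (c), $\mathcal E\le C\Psi$, provided that $b=1$ and $\mathsf P$ is skewed up to $k$.*

**Corollary 1.** *In Theorem 2, let $\Sigma$ be $a$-regular with $1<a<2$. For suitable cuts depending only on $N$ and $b$,*
$$\mathcal E\le C\,(NT)^{-(a-1)/2}\log^3N$$
*with $T\ge2$ chosen-input colluders, or with $T\ge C\log N$ honest colluders. If $\mathsf P$ is skewed up to $\sqrt N$, then $\mathcal E\le CN^{-(a-1)/2}\log^3N$ with no colluders.*

**Theorem 3 (Converse).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\mathsf P$ be Gaussian with any covariance, and let $N\ge C_1$ and $T\le N/2$. Let $\mathcal I$ be a family of disjoint index sets $I$, each satisfying*
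$$|I|\ge C_1(T+1),\qquad \max_{j\in I}\lambda_j\le\Big(1+c_1\sqrt{\tfrac{T+1}N}\Big)\min_{j\in I}\lambda_j .$$
*Then $\mathcal E^*\operatorname{tr}\Sigma\ge\frac14\sum_{I\in\mathcal I}\sum_{j\in I}\lambda_j$.*

**Theorem 4 (Selection without distances).** *Let $\mathsf P$ be Gaussian and $T\le N/2$. Replace the distances and the aggregate in the view by a set $\mathcal U$ of users and the sum $\sum_{i\in\mathcal U}w_i$, where $\mathcal U$ is any function of the updates. Then, for every estimator and every $m<L$,*
$$\mathcal E\operatorname{tr}\Sigma\ge\Big(1-\frac CN\Big)\sum_{j>m}\lambda_j-C\lambda_{m+1}.$$
*In particular, $\mathcal E\ge c$ if $\Sigma$ is $a$-regular and $N\ge C$.*

**Remark 3.** Fix an $a$-regular covariance with $1<a<2$, and let $T\ge2$. By Theorem 1 and Corollary 1, no distribution of bounded kurtosis has an optimal error more than $C\log^3N$ times that of the Gaussian.

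### B. Proof of Theorem 2 and Corollary 1

**Block errors.** Let $P_s$ project onto $\operatorname{span}\{e_j:j\in I_s\}$. Put $\hat P_s=\hat U_s\hat U_s^\top$, $P'_s=U'_sU_s'^\top$ and $P'=\sum_sP'_s$. For $j\in I_s$, let
$$\alpha_j=\|(I-\hat P_s)e_j\|^2,\qquad\alpha'_j=\|(I-P'_s)e_j\|^2 .$$
For $j>k$, let $\alpha_j=\alpha'_j=1$. Define $\Delta=\sum_j\lambda_j(\alpha_j+\alpha'_j)$.

The rows of $X$ are independent and centered, with covariance $\Sigma$ and kurtosis at most $2\kappa$. Hence $\operatorname{Var}(e_j^\top\hat\Sigma e_l)\le2\kappa\lambda_j\lambda_l/n$.

Let $D_m$ be the squared projector error in Lemma 1 for $S=\hat\Sigma$, and put $D_0=0$. The lemma gives $\mathbb ED_m\le800\kappa\Lambda_m\rho_m^2/n$. The part of $e_j$ outside the range of $\hat P_s$ lies before the cut $m_{s-1}$ or after the cut $m_s$, so
$$\sum_{j\in I_s}\alpha_j\le D_{m_{s-1}}+D_{m_s}.$$
The same argument applies to $\Sigma'$. Thus
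$$\mathbb E\Delta\le C\Psi\operatorname{tr}\Sigma. \tag{4}$$

For every $j$, orthogonality of the blocks gives $\sum_s\|(\hat P_s-P_s)e_j\|^2\le2\alpha_j$, and likewise for $P'_s$. Consequently,
$$\sum_s\|P'_s-\hat P_s\|_\Sigma^2\le4\Delta,\qquad\|I-P'\|_\Sigma^2\le\Delta. \tag{5}$$
Since the matrices $U'_s$ have orthogonal ranges,
$$\|I-R\|_\Sigma^2=\|I-P'\|_\Sigma^2+\sum_s\mathcal R_s,\qquad\mathcal R_s=\|U_s'^\top-B_s\hat U_s^\top\|_\Sigma^2. \tag{6}$$

In modes (a) and (b), $R$ is independent of $(w,o)$, so $\mathbb E\|\hat w-w\|^2=2\,\mathbb E\|I-R\|_\Sigma^2$. It remains to bound $\sum_s\mathcal R_s$.

**Mode (a).** Row $t$ of $B_s\hat U_s^\top$ is
$$(e'_{m_{s-1}+t})^\top\hat P_s+\sum_{s'\ne s:\,|I_{s'}|\ge t}\varepsilon_s\varepsilon_{s'}\,(e'_{m_{s'-1}+t})^\top\hat P_s .$$
Averaging over the signs removes the cross terms. Hence
$$\mathbb E_\varepsilon\mathcal R_s\le\|P'_s(I-\hat P_s)\|_\Sigma^2+\|(I-P'_s)\hat P_s\|_\Sigma^2=\|P'_s-\hat P_s\|_\Sigma^2 .$$
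The claim follows from (4)–(6).

**Mode (b).** Condition on $X$ and the auxiliary sample, and fix $s$. For a fresh normalized difference $d$, put
$$f=\hat U_s^\top d,\qquad\Gamma=\mathbb Eff^\top,\qquad\tilde f=(\Gamma^\dagger)^{1/2}f,$$
where $\Gamma^\dagger$ is the pseudoinverse. Let $B^\circ$ minimize $\mathbb E\|U_s'^\top d-Bf\|^2$ over $\|B\|\le1$, and let $r=U_s'^\top d-B^\circ f$. The matrix $U_s'^\top\hat U_s$ is feasible, so
$$\mathbb E\|r\|^2\le\|P'_s-\hat P_s\|_\Sigma^2 .$$

Put $H=B_s-B^\circ$. Write $\mathbb E_t$ for the empirical mean over $d_1,\dots,d_t$, and $\mathbb E_d$ for the mean over a fresh $d$. First-order optimality in the two convex problems gives $\mathbb E_t\|Hf\|^2\le\mathbb E_t\langle r,Hf\rangle$ and $\mathbb E_d\langle r,Hf\rangle\le0$. Therefore
$$\mathbb E_t\|Hf\|^2\le\|H\Gamma^{1/2}\|_F\,\|(\mathbb E_t-\mathbb E_d)\,r\tilde f^\top\|_F .$$

On the event of Lemma 2, this implies $\|H\Gamma^{1/2}\|_F^2\le4\|(\mathbb E_t-\mathbb E_d)r\tilde f^\top\|_F^2$. All coordinates of $r$ and $\tilde f$ are linear in $d$. By Cauchy–Schwarz and the kurtosis bound, the right side has expectation at most
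$$\frac4t\,\mathbb E\big[\|r\|^2\|\tilde f\|^2\big]\le\frac{8\kappa b}t\,\mathbb E\|r\|^2 .$$
Since $\mathcal R_s\le2\mathbb E\|r\|^2+2\|H\Gamma^{1/2}\|_F^2$, this event contributes at most $C\|P'_s-\hat P_s\|_\Sigma^2$ to $\mathbb E\mathcal R_s$.

The complementary event has probability at most $2e^{-ct}$. On it we use $\mathcal R_s\le2\|P'_s\|_\Sigma^2+2\|\hat P_s\|_\Sigma^2$. These last bounds sum over $s$ to at most $4\operatorname{tr}\Sigma$. Now apply (4)–(6).

**Mode (c).** Let $\chi(v)=\mathbb E\langle w-\mu,v\rangle^3$, and orient $e_j$ so that $\chi(e_j)>0$. For the analysis, choose $f_j=\pm\hat e_j$ as a function of $X$ so that $\langle f_j,e_j\rangle\ge0$. Using $(1-x)^2\le1-x^2$ on $[0,1]$,
$$\sum_{j\le k}\|f_j-e_j\|_\Sigma^2=\sum_{j\le k}\lambda_j(1-\langle f_j,e_j\rangle)^2+\sum_l\lambda_l\sum_{j\le k,\,j\ne l}\langle f_j,e_l\rangle^2\le2\Delta .$$

Condition on $X$, and suppose that $\|f_j-e_j\|_\Sigma^2\le c\lambda_j$ for a small enough $c$. Expanding the cube and applying Hölder's inequality gives $\chi(f_j)\ge\lambda_j^{3/2}/(2\kappa)$. The variables $\langle d_i,f_j\rangle^3$ have mean $6\chi(f_j)$ and variance at most $C\lambda_j^3$. By Chebyshev's inequality, Step 4 chooses $\hat e_j=f_j$ except with probability $C/n$.

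If instead $\|f_j-e_j\|_\Sigma^2>c\lambda_j$, either sign has squared error at most $C\|f_j-e_j\|_\Sigma^2$. In both cases,
$$\mathbb E\big[\|\hat e_j-e_j\|_\Sigma^2\mid X\big]\le C\|f_j-e_j\|_\Sigma^2+C\lambda_j/n .$$

The same argument applies to $e'_j$. Since $\mathcal R_j=\|e'_j-\hat e_j\|_\Sigma^2$, equation (6) gives $\mathbb E\|I-R\|_\Sigma^2\le C\,\mathbb E\Delta+C\operatorname{tr}\Sigma/n$.

We have $\|R\|\le1$, so the independent means $\bar u$ and $\bar w$ add at most $2\operatorname{tr}\Sigma/n$ to the error. Finally, $m_1=1$ and $\rho_1\ge\operatorname{tr}\Sigma/\lambda_1\ge1$, so $\Psi\ge1/N$. This proves Theorem 2. ∎

**Proof of Corollary 1.** For $m\le N$, summing the gaps in Definition 2 gives
$$\frac{\lambda_j}{|\lambda_j-\tau_m|}\le\begin{cases}Cm/|j-m-\tfrac12|,&j\le2m,\\ C(m/j)^a,&j>2m.\end{cases}$$
Thus $\rho_m\le Cm\log(2m)$. Also $\Lambda_m\le C\log(2m)$.

Take $b=T-1$, $b=\lfloor cT\rfloor$ and $b=1$ in the three modes. Set $m_1=1$ and $m_{s+1}=m_s+\min(m_s,b)$, and stop at the last cut $k\le\sqrt{Nb}$. Then $k\ge\sqrt{Nb}/2$.

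The doubling steps contribute a geometric series, and there are at most $k/b$ other steps. Hence
$$\Psi\le Ck^{1-a}+\frac{C\log^3N}N\sum_sm_s^{2-a}\le Ck^{1-a}+\frac{Ck^{3-a}\log^3N}{Nb}\le Ck^{1-a}\log^3N .$$
In mode (b), $e^{-cT}\le1/N$ is absorbed by this bound. ∎

### C. Achievability in Theorem 1

For Gaussian updates, we remove the logarithms by giving each eigenvalue its own window. The analysis uses a rank-one resolvent formula and fractional moments, as in localization theory [24].

**The estimator.** Normalize $\lambda_1=1$. In this subsection, put
$$n=N-T,\qquad b=\lfloor T/2\rfloor,\qquad k=\lfloor\sqrt{nb}\rfloor .$$
Let $X$ have rows $(w_i-\mu)^\top$ for $i\in\mathcal H$. Write $x_j=Xe_j=\sqrt{\lambda_j}\,z_j$, where the $z_j$ are independent standard Gaussian vectors in $\mathbb R^n$.

One colluder submits $\mu$, so the server learns $G=XX^\top/n$ by (1). A colluder who submits $\mu+q$ then reveals $Xq$. Use $b-1$ colluders to learn $x_1,\dots,x_{b-1}$ exactly. Use $b$ more with
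$$q_t=\sum_{b\le j\le k,\ j\equiv t\ (\mathrm{mod}\ b)}\varepsilon_je_j ,$$
where the $\varepsilon_j$ are independent uniform signs.

Split $\{b,\dots,k\}$ into its intersections $\mathcal D_m$ with the ranges $[m,2m)$, for $m=b,2b,4b,\dots$. For $j\in\mathcal D_m$, put
$$y=c\,b\,m^{-a-1},\qquad J_j=[\lambda_j-y,\lambda_j+y].$$
For small enough $c$, we have $y\le\lambda_j$, and the spacing condition makes the windows within each residue class disjoint.

Let $\Pi_j$ be the spectral projector of $G$ for $J_j$. Estimate $\hat x_j=\varepsilon_j\Pi_jXq_t$, where $t\equiv j$, and set $\hat x_j=0$ for $j>k$. Averaging over the signs gives
$$\mathbb E_\varepsilon\|\hat x_j-x_j\|^2=\|(I-\Pi_j)x_j\|^2+\sum_{l\equiv j,\ l\ne j}\|\Pi_jx_l\|^2 ,$$
where $l$ ranges over $\{b,\dots,k\}$.

Let $\nu_j$ be the spectral measure of $G$ at the vector $z_j/\sqrt n$. Summing over $j$ and using disjointness of the windows,
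$$\mathcal E\operatorname{tr}\Sigma\le\sum_{j>k}\lambda_j+2\sum_{j=b}^k\lambda_j\,\mathbb E\nu_j(J_j^c). \tag{7}$$

**The mass outside one window.** Fix $j\in\mathcal D_m$ and define
$$\zeta=\lambda_j+\mathrm iy,\qquad\omega=\lambda_j/y,\qquad v=\|z_j\|^2/n,\qquad G_j=G-\lambda_jz_jz_j^\top/n,$$
$$g_j=\tfrac1n\,z_j^\top G_j(G_j-\zeta)^{-1}z_j .$$
Then $1\le\omega\le Cm/b$ and $\operatorname{Im}g_j\ge0$. Also $\frac1nz_j^\top(G_j-\zeta)^{-1}z_j=-(v-g_j)/\zeta$. The Sherman–Morrison formula gives
$$\int\frac{y^2\,d\nu_j(x)}{(x-\lambda_j)^2+y^2}=\operatorname{Re}\Phi(v-g_j),\qquad\Phi(u)=\frac u{1+\mathrm i\omega(u-1)} .$$

The denominator of $\Phi$ has real part at least $1$ at both $v$ and $v-g_j$. Hence
$$|\Phi(v-g_j)-\Phi(v)|\le|1-\mathrm i\omega|\,|g_j|\le2\omega|g_j|.$$
Moreover, $v-\operatorname{Re}\Phi(v)\le v\omega^2(v-1)^2$. The measure $\nu_j$ has total mass $v$, and the integrand is at most $1/2$ outside $J_j$. Therefore
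$$\nu_j(J_j^c)\le2v\omega^2(v-1)^2+4\min(1,\omega|g_j|). \tag{8}$$
When $\omega|g_j|>1$, inequality (8) follows simply from $\nu_j(J_j^c)\le v$.

We next replace $g_j$ by a function that does not depend on $j$. Let $\xi$ be a new standard Gaussian vector, and define on the upper half-plane
$$g(\zeta)=\tfrac1n\,\xi^\top G(G-\zeta)^{-1}\xi .$$
Since $z_j$ is independent of $G_j$, replacing $z_j$ by $\xi$ in $g_j$ preserves its law. The matrices $G(G-\zeta)^{-1}$ and $G_j(G_j-\zeta)^{-1}$ differ by a rank-one matrix of norm at most $2|\zeta|/y\le4\omega$. Replacing $G_j$ by $G$ therefore changes the quadratic form by at most $4\omega/n$ in expected absolute value.

Fix $p$ with $(a-1)/2<p<1$. Taking expectations in (8),
$$\mathbb E\nu_j(J_j^c)\le\frac{Cm^2}{nb^2}+C\Big(\frac mb\Big)^p\,\mathbb E|g(\lambda_j+\mathrm iy)|^p. \tag{9}$$

**Averaging over a range.** Almost surely, $\operatorname{Im}g>0$ on the upper half-plane. Thus $h=\operatorname{Re}\big((-\mathrm ig)^p\big)$ is a positive harmonic function, and $\cos(p\pi/2)|g|^p\le h\le|g|^p$.

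Each real point lies in at most $Cb$ of the windows $J_j$ with $j\in\mathcal D_m$. Harnack's inequality, followed by the Poisson inequality for positive harmonic functions, gives
$$\sum_{j\in\mathcal D_m}h(\lambda_j+\mathrm iy)\le\frac{Cb}y\int_0^{2\lambda_m}h(x+\mathrm iy)\,dx\le\frac{Cb\lambda_m}y\,h\big(\mathrm i(y+\lambda_m)\big).$$
Here $b\lambda_m/y\le Cm$.

Let $\hat\lambda_l$ be the eigenvalues of $G$. Ky Fan's inequality gives $\mathbb E\sum_{l>m}\hat\lambda_l\le\sum_{l>m}\lambda_l\le Cm\lambda_m$. Hence
$$\mathbb E\big|g\big(\mathrm i(y+\lambda_m)\big)\big|\le\frac1n\,\mathbb E\sum_l\min(1,\hat\lambda_l/\lambda_m)\le\frac{Cm}n .$$

Combining these bounds with (9), Jensen's inequality and $m\le k\le\sqrt{nb}$, we obtain
$$\sum_{j\in\mathcal D_m}\mathbb E\nu_j(J_j^c)\le Cm\Big(\frac{m^2}{nb}\Big)^p\le Cm\Big(\frac mk\Big)^{2p}.$$
Since $2p>a-1$, the sum of $m^{1-a}(m/k)^{2p}$ over the ranges is at most $Ck^{1-a}$. Thus (7) gives
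$$\mathcal E^*\le Ck^{1-a}\le C(NT)^{-(a-1)/2}.\qquad∎$$

### D. Proof of Theorem 3 and the Converse in Theorem 1

Condition on the side information and the colluders' inputs. Translate all updates so that $\mu=0$. Let $n=N-T$, and let $W$ be the $n\times L$ matrix of honest updates.

Squared errors add over disjoint sets of coordinates, so it suffices to treat one set $I$. Put $b=|I|$, $\lambda=\min_{j\in I}\lambda_j$ and $\eta=c_1\sqrt{(T+1)/N}\le1$. We may assume $\lambda>0$. Let $W_I$ be the restriction of $W$ to these coordinates.

**The hidden subspace.** Let $F$ be the subspace of $\operatorname{span}\{e_j:j\in I\}$ orthogonal to all colluders' updates. Let $F_V\subseteq F$ be the subspace that is also orthogonal to the aggregate. Its dimension is at least $b-T-1\ge b/2$, and its projector $\Pi$ is a function of $V$.

Put $M=\mathbb E[W\Pi\mid V]$. Every estimator has total squared error on $I$ at least
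$$\mathbb E\|W\Pi\|_F^2-\mathbb E\|M\|_F^2. \tag{10}$$
The space $F$ is fixed, and $F_V$ removes at most one direction from it. By (3), for large $C_1$,
$$\mathbb E\|W\Pi\|_F^2\ge n\lambda(b-T)-\mathbb E\|W_I\|^2\ge n\lambda(b-T)-C\lambda(n+b)\ge\tfrac34n\lambda b. \tag{11}$$

**A symmetric comparison law.** Let $\mathsf Q$ be the law of $W$ when all eigenvalues indexed by $I$ are replaced by $\lambda$. The true law of $W$ is equivalent to $\mathsf Q$. Its relative entropy with respect to $\mathsf Q$ is
$$\mathrm{KL}=\frac n2\sum_{j\in I}\Big(\frac{\lambda_j}\lambda-1-\ln\frac{\lambda_j}\lambda\Big)\le\frac{nb\eta^2}4 .$$

Extend each orthogonal map of $F$ by the identity on $F^\perp$. Such a map preserves $\mathsf Q$ and fixes the colluders' updates. It therefore preserves all distances and weights, and it rotates the aggregate.

Given $W\sim\mathsf Q$, draw $O$ uniformly from the orthogonal group of $F_V$. Then $WO$ has the same view as $W$, and we claim that it also has law $\mathsf Q$. To see this, write $W=W_0H$, where $W_0\sim\mathsf Q$ and $H$ is an independent uniform orthogonal map of $F$. We may take $O=H^{-1}O_0H$, with $O_0$ uniform on the corresponding group for $W_0$. Then $WO=W_0O_0H$, and $O_0H$ is uniform and independent of $W_0$.

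The passage from $W$ to $WO$ changes neither $M$ nor $\|W_I\|$. Apply Lemma 3 on $F_V$ to $\theta M^\top W\Pi$. For every $\theta>0$, this gives
$$\mathbb E_{\mathsf Q}\exp\Big(\theta\langle M,W\rangle-\frac{3\theta^2}b\|M\|_F^2\|W_I\|^2\Big)\le1 .$$

**Changing the measure.** Under the true law, $\mathbb E\langle M,W\rangle=\mathbb E\|M\|_F^2$. The variational inequality for relative entropy therefore gives
$$\mathbb E\|M\|_F^2\le\frac{\mathrm{KL}}\theta+\frac{3\theta}b\,\mathbb E\big[\|M\|_F^2\|W_I\|^2\big].$$
By Jensen's inequality, $\mathbb E\|M\|_F^4\le\mathbb E\|W_I\|_F^4\le C(n\lambda b)^2$. Cauchy–Schwarz and (3) then bound the second term by $C\theta\lambda^2n(n+b)$. Optimizing over $\theta$,
$$\mathbb E\|M\|_F^2\le Cn\lambda b\,\eta\sqrt{1+n/b}\le\tfrac14n\lambda b$$
for small $c_1$.

By (10) and (11), the total error on $I$ is at least $n\lambda b/2\ge\frac n4\sum_{j\in I}\lambda_j$. This proves Theorem 3. ∎

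**The converse in Theorem 1.** Put $b=\lceil C_1(T+1)\rceil$ and $k=b\lceil C_2\sqrt{N/T}\rceil$. Then $k\le C\sqrt{NT}$, and $2k\le L$ for large $N$.

Divide $\{k+1,\dots,2k\}$ into $k/b$ consecutive blocks. The logarithms of their extreme eigenvalue ratios sum to at most $\ln(\lambda_k/\lambda_{2k})\le\ln(2^aC_0^2)$. If $C_2$ is large enough, at least half of the blocks satisfy the hypothesis of Theorem 3. Since $\operatorname{tr}\Sigma\le C\lambda_1$,
$$\mathcal E^*\ge ck^{1-a}\ge c(NT)^{-(a-1)/2}.\qquad∎$$

### E. Proof of Theorem 4

Condition and center as in Subsection D. Let $X$ be the restriction of $W$ to the coordinates $j>m$, and put $\sigma=\sum_{j>m}\lambda_j$.

For each fixed set $u$ of users, let $h_u\in\mathbb R^n$ be the normalized indicator vector of its honest members, or zero if there are none. The Gaussian matrix $X_u=(I-h_uh_u^\top)X$ is independent of $h_u^\top W$.

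The view is equivalent to $(\mathcal U,h_{\mathcal U}^\top W)$. Hence $M=\mathbb E[X_{\mathcal U}\mid V]$ has the form $M_{\mathcal U}(h_{\mathcal U}^\top W)$ for some functions $M_u$. Define
$$\xi_u=\frac{\langle M_u(h_u^\top W),X_u\rangle}{\|M_u(h_u^\top W)\|_F},$$
with $0/0=0$. Given $h_u^\top W$, the variable $\xi_u$ is a centered Gaussian of variance at most $\lambda_{m+1}$. There are $2^N$ sets, so $\mathbb E\max_u\xi_u^2\le CN\lambda_{m+1}$.

Now $\mathbb E\|M\|_F^2=\mathbb E[\|M\|_F\,\xi_{\mathcal U}]$, so Cauchy–Schwarz gives $\mathbb E\|M\|_F^2\le CN\lambda_{m+1}$. By (3), the total squared error is at least
$$\mathbb E\|X_{\mathcal U}\|_F^2-\mathbb E\|M\|_F^2\ge n\sigma-C(n\lambda_{m+1}+\sigma)-CN\lambda_{m+1}.$$
Dividing by $n\ge N/2$ proves the first claim.

For a regular spectrum and $2m\le L$, we have $\sigma\ge cm\lambda_{m+1}$. Taking $m$ to be a large constant proves the second claim. ∎

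## VI. Conclusion

We quantified the leakage that distance-based Byzantine-resistant secure aggregation permits. For Gaussian updates with an $a$-regular spectrum and $1<a<3$, one round with $T\ge2$ chosen-input colluders is as damaging as revealing about $\sqrt{NT}$ principal components of every honest update. For $1<a<2$, an auxiliary sample gives nearly the same error bound for all distributions of bounded kurtosis. Under skewness and sixth-moment conditions, the error tends to zero without any collusion. Theorem 4 points to a remedy in the Gaussian model: keep the distances secret-shared and open only the selected set.

The attacks assume exact distances and either knowledge of the update distribution or samples from it. The constants are not optimized, and we make no numerical claim about a particular deployment. We leave open the effect of noisy distances, the logarithmic factor for non-Gaussian laws, and the optimal rate without colluders.
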